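# Minimax Dynamic Regret of Adaptive Online Graph Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online graph learning from smooth signals when the best sparsity parameter changes over time. Zhang and Wang bounded the dynamic regret of this problem by $\mathcal O(\sqrt T(1+V_T))$, where $V_T$ is the path length of the batch solutions and the number $m$ of switches of the best parameter is known and fixed. We reduce the bound to $\mathcal O(1+V_T)$ at the same cost per round, for an unknown and unrestricted number of switches and any number of experts. The proof shows that the loss difference of two experts can change only as fast as their batch solutions move. With forgetting factor $1-\varepsilon$, a refined algorithm attains regret $\mathcal O(\varepsilon+\min\{\varepsilon V_T,\varepsilon^2T\}+\min\{V_T,\varepsilon m\})$. A lower bound matches this rate jointly in $T$, $V_T$, $m$ and $\varepsilon$, up to an additive start-up term.**

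***Index Terms*—Graph learning, expert tracking, dynamic regret, minimax lower bounds**

## I. Introduction

Graph learning (GL) estimates a network from signals observed on its nodes. A widely used approach seeks a graph on which the signals are smooth and controls its sparsity by regularization [2], [3]. For streaming signals, online graph learning (OGL) methods have been built on proximal gradients [4], prediction steps [5], dual iterations [6] and proximal ADMM [7]. All of them keep the regularization parameters fixed.

Zhang and Wang [1] observed that the appropriate sparsity parameter changes with the graph. They run $N$ experts with different parameters and combine them by fixed share [8], [9]. Their Theorem 1 bounds the regret against the instantaneous best expert by

$$\mathcal O\Big(\sqrt{T\big((m+1)\ln N+m\ln T+1\big)}+\sqrt T\,(1+V_T)\Big).$$

It requires $m$ and $T$ in advance, together with a condition on the stepsizes. The bound is sublinear only if $V_T=o(\sqrt T)$.

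General results in online learning already improve on this. The comparator has path length $\mathcal O(V_T+m)$. Writing $Q=1+V_T+m$ and $\bar{\mathbf z}_t$ for the averaged data, we obtain the following rates, with logarithmic factors omitted.

| Method | Regret |
|---|---|
| Contracting experts [10] with AdaNormalHedge [11] | $V_T+\sqrt{(m+1)T}$ |
| Ader [12] | $\sqrt{TQ}$ |
| Gradient-variation method [13] | $\sqrt{Q\,(Q+\sum_t\Vert\bar{\mathbf z}_{t+1}-\bar{\mathbf z}_t\Vert^2)}$ |
| Greedy play [14] | $1+\sum_t\Vert\bar{\mathbf z}_{t+1}-\bar{\mathbf z}_t\Vert$ |
| **Theorem 1 below** | $1+V_T$ |

The rate of [12] is optimal for general convex losses. Faster rates for curved losses, such as [15], do not apply because the smoothness loss is linear. The last row is never of larger order than the others. Moreover, it can stay bounded while all the others are at least of order $\sqrt T$ (Section IV).

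The improvement comes from a property of the GL model. Solutions for different sparsity parameters always share edges, and the optimality conditions on a shared edge tie their losses together. We use this to prove the bound $\mathcal O(1+V_T)$ (Theorem 1). We then determine how much more is gained from few switches and slow forgetting (Theorems 2 and 3).

## II. Problem Formulation

We recall the batch model of [1] and then describe the online protocol.

### A. Batch Graph Learning From Smooth Signals

A graph on $d\ge2$ nodes is a vector of $p=d(d-1)/2$ edge weights in

$$\mathcal U=\{\mathbf w\ge0:\ \mathbf 1^\top\mathbf w=s\},\qquad s=d/2.$$

Unmarked norms are Euclidean. The matrix $\mathbf S$ maps edge weights to node degrees. Since $\mathbf S\mathbf S^\top=(d-2)\mathbf I+\mathbf 1\mathbf 1^\top$, we have $\|\mathbf S\|^2=2(d-1)$.

Fix $\alpha>0$, $\delta\ge0$ and a set $\mathcal S$ of parameters $0<\beta^1<\dots<\beta^N$. The regularizer of expert $i$ is

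$$r^i(\mathbf w)=-\alpha\mathbf 1^\top\log(\mathbf S\mathbf w+\delta\mathbf 1)+\beta^i\|\mathbf w\|^2.\tag{1}$$

This follows Eqs. (5) and (9) of [1]. The additional factor 2 in Eq. (7) there only rescales $\mathcal S$. For a data vector $\mathbf z$, the batch solution and its smoothness are

$$\mathbf u^i(\mathbf z)=\operatorname*{argmin}_{\mathbf w\in\mathcal U}\ \mathbf z^\top\mathbf w+r^i(\mathbf w),\qquad \ell^i(\mathbf z)=\mathbf z^\top\mathbf u^i(\mathbf z).\tag{2}$$

By Jensen's inequality, the uniform graph $\mathbf c=\mathbf 1/(d-1)$ minimizes both terms of (1) over $\mathcal U$. Hence $\mathbf u^i(\mathbf 0)=\mathbf c$. Also, $\|\mathbf c\|^2=s/(d-1)\le1$.

### B. Problem Statement

In round $t$, the learner outputs $\mathbf w_t\in\mathcal U$ and then receives a signal $\mathbf x_t\in\mathbb R^d$. With $\mathbf z_t[kl]=(\mathbf x_t[k]-\mathbf x_t[l])^2$, it forms

$$\bar{\mathbf z}_t=\gamma\bar{\mathbf z}_{t-1}+\varepsilon\mathbf z_t,\qquad \bar{\mathbf z}_0=\mathbf 0,\qquad \varepsilon=1-\gamma\in(0,1].\tag{3}$$

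The loss is $h_t(\mathbf w)=\bar{\mathbf z}_t^\top\mathbf w$. Write $\mathbf u_t^i=\mathbf u^i(\bar{\mathbf z}_t)$ and $\ell_t^i=\ell^i(\bar{\mathbf z}_t)$. An expert is *best* at time $t$ if it minimizes $\ell_t^i$. The learner competes with the batch solution $\mathbf w_t^*$ of a best expert.

## III. The Proposed Algorithm

We keep the two-level design of [1] and modify both levels. Below, $B_z$ is a known bound on $\|\mathbf z_t\|$.

### A. Expert Algorithm

Set

$$\sigma=\max\Big\{\delta,\frac{\alpha}{2\alpha+B_z}\Big\},\qquad L=\frac{2\alpha(d-1)}{\sigma^2},\qquad \eta^i=\frac1{L+2\beta^i}.\tag{4}$$

Expert $i$ obtains $\mathbf w_{t+1}^i$ from $\mathbf w_t^i$ by applying $K$ times the map

$$\mathbf w\mapsto\mathrm{Proj}_{\mathcal U}\Big(\mathbf w-\eta^i\Big(\bar{\mathbf z}_t+2\beta^i\mathbf w-\mathbf S^\top\frac{\alpha}{\max\{\mathbf S\mathbf w+\delta\mathbf 1,\sigma\mathbf 1\}}\Big)\Big),\tag{5}$$

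where the maximum and the division are entrywise. We show that clipping at $\sigma$ does not affect the batch solutions. Thus we need no assumption on the degrees of the iterates, even when $\delta=0$.

### B. Expert-Tracking Algorithm

**Basic rule.** Take $K=1$ and output

$$\mathbf w_{t+1}=\mathbf w_{t+1}^{i_t},\qquad i_t\in\operatorname*{argmin}_i\ h_t(\mathbf w_{t+1}^i).\tag{6}$$

This is the greedy strategy of [14], [16], applied to the experts. With arbitrary experts it can pay a constant at every switch. Lemma 1 will rule this out.

**Refined rule.** Take

$$K=\Big\lceil\Big(1+\frac L{2\beta^1}\Big)\ln\frac2\varepsilon\Big\rceil,\qquad \lambda=\varepsilon B_z,\qquad \tau=\frac{d\lambda}{\beta^1}.\tag{7}$$

With $\hat e_t=\varepsilon\max_i\|\mathbf w_{t+1}^i-\mathbf w_t^i\|$, define the candidate set

$$\mathcal A_t=\Big\{i:\ h_t(\mathbf w_{t+1}^i)\le\min_jh_t(\mathbf w_{t+1}^j)+2B_z\hat e_t\Big\}.\tag{8}$$

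The pointer $i_t$ is the first member of $\mathcal A_t$ in the cyclic list $i_{t-1},i_{t-1}+1,\dots,N,1,\dots,i_{t-1}-1$. Let

$$D_t(i,\mathbf w)=\|\mathbf w-\mathbf w_{t+1}^i\|_1+\|\mathbf w_{t+1}^i-\mathbf w_{t+1}^{i_t}\|_1.\tag{9}$$

The output $\mathbf w_{t+1}$ is the graph in a solution of

$$\min_{i,\ \mathbf w\in\mathcal U}\ h_t(\mathbf w)+\lambda D_t(i,\mathbf w)\quad\text{s.t.}\quad\|\mathbf w-\mathbf w_{t+1}^i\|_1\le\tau.\tag{10}$$

The pointer is related to the traversal algorithm for metrical task systems [17]. Step (10) uses the last loss as a prediction, as in [18], and adds a movement penalty, as in the greedy method of [19].

**Algorithm 1** Leader-based adaptive online graph learning

1. Initialize $\mathbf w_1=\mathbf w_1^i=\mathbf c$ for all $i$, and $i_0=1$.
2. For $t=1,2,\dots$:
   - Receive $\mathbf x_t$ and compute $\bar{\mathbf z}_t$ by (3).
   - Update every expert with $K$ steps of (5).
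   - Output $\mathbf w_{t+1}$ by the basic rule (6) or the refined rule (8)–(10).

The basic rule uses one gradient and one projection per expert and round, as does [1]. The refined rule uses $K=\mathcal O(\ln(2/\varepsilon))$ of each.

For fixed $i$, problem (10) is a fractional knapsack problem. It is solved by moving at most $\tau/2$ weight to an edge with the smallest entry of $\bar{\mathbf z}_t$. The weight is taken, largest entries first, from edges whose entries exceed the smallest by more than $2\lambda$. One sort serves all experts, so (10) costs $\mathcal O(p\log p+Np)$.

## IV. Dynamic Regret Analysis

We use the regret and variability of [1]:

$$Reg_d(T)=\sum_{t=1}^T\big(h_t(\mathbf w_t)-h_t(\mathbf w_t^*)\big),\tag{11}$$

$$v_t=\max_i\|\mathbf u_{t+1}^i-\mathbf u_t^i\|,\qquad V_T=\sum_{t=1}^{T-1}v_t,\qquad P_T=v_0+V_T.\tag{12}$$

Here $v_0\le d$ is the initial error, denoted $B_w$ in [1]. Let $m$ be the smallest number of switches in a sequence of best experts over rounds $1,\dots,T$. We make one assumption.

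**A1.** $\|\mathbf z_t\|\le B_z$ for all $t$.

It follows that $\bar{\mathbf z}_t\in\mathcal Z:=\{\mathbf z\ge0:\|\mathbf z\|\le B_z\}$. In our upper bounds, $\mathcal O(\cdot)$ hides dependence on $d,\alpha,\delta,\beta^1,\beta^N,B_z$ only. Define

$$\Lambda=2\max\Big\{B_z,\ 3d\beta^N+\frac{\alpha d^{3/2}}{\sigma^2}+\frac{2\alpha d}{\sigma}\Big\}.\tag{13}$$

All proofs are in the supplementary material that follows the references.

**Lemma 1.** *For all $\mathbf z,\tilde{\mathbf z}\in\mathcal Z$ and all experts $i,j$,*

$$\Big|\big(\ell^i(\tilde{\mathbf z})-\ell^j(\tilde{\mathbf z})\big)-\big(\ell^i(\mathbf z)-\ell^j(\mathbf z)\big)\Big|\le\Lambda\max_{n\in\{i,j\}}\|\mathbf u^n(\tilde{\mathbf z})-\mathbf u^n(\mathbf z)\|.\tag{14}$$

The right side does not involve $\|\tilde{\mathbf z}-\mathbf z\|$. This matters because the data, and each individual loss, can change while the batch solutions stay fixed.

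**Theorem 1.** *Under **A1**, for every $T$ and $\gamma$, the basic rule satisfies*

$$Reg_d(T)\le\sum_{t=1}^T\big|h_t(\mathbf w_t)-h_t(\mathbf w_t^*)\big|\le\Big(\Lambda+B_z+\frac{3B_zL}{2\beta^1}\Big)P_T=\mathcal O(1+V_T).\tag{15}$$

Thus $V_T=o(T)$ suffices for sublinear regret, even if the best expert changes in every round. Since $\mathbf w_t^*$ need not minimize $h_t$, terms of (11) can be negative. The absolute values in (15) show that the guarantee does not rely on such terms.

To describe the effect of $m$ and $\gamma$, let

$$\Psi(T,V,m)=\min\{\varepsilon V,\varepsilon^2T\}+\min\{V,\varepsilon m\}.\tag{16}$$

**Theorem 2.** *Let $H=\ln(\beta^N/\beta^1)$. Under **A1**, for every $T$ and $\gamma$, the refined rule satisfies*

$$\begin{aligned}Reg_d(T)&\le(6d+12)\,\varepsilon B_zP_T+\min\big\{\Lambda P_T,\ 2d^2H\varepsilon B_z(m+1)\big\}\\&=\mathcal O\big(\varepsilon+\Psi(T,V_T,m)\big).\end{aligned}\tag{17}$$

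*In addition, $\min_i\|\mathbf w_t-\mathbf u_t^i\|_1\le2\tau=\mathcal O(\varepsilon)$ in every round.*

Neither rule uses $T$, $V_T$ or $m$. The next theorem shows that knowing them would not improve the rate.

**Theorem 3.** *Let $d\ge4$, $N\ge2$ and $B_z\ge4d^3(\alpha+d\beta^N)$. There are constants $C_0>0$ and $m_0$, depending only on $d,\alpha,\delta,\mathcal S,B_z$, with the following property. Take any $\gamma\in[0,1)$, put $T_0=\lceil1/\varepsilon\rceil$, and let $T\ge2T_0$, $V\ge B_z/\beta^1$ and $m_0\le M\le T$. For every algorithm, possibly randomized, some signal sequence satisfies **A1**, $V_T\le V$, $m\le M$ and*

$$\mathbb E\sum_{t=T_0+1}^T\big(h_t(\mathbf w_t)-h_t(\mathbf w_t^*)\big)\ge C_0\Psi(T,V,M).\tag{18}$$

*In particular, $\mathbb E\,Reg_d(T)\ge C_0\Psi(T,V,M)-B_zT_0$.*

These results have three consequences. First, under the hypotheses of Theorem 3, the minimax regret is $\Theta(\Psi)$ once $\Psi\ge2B_zT_0/C_0$, with constants uniform in $\gamma$.

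Second, the linear dependence on $V_T$ in Theorem 1 is optimal when switches are unrestricted. Indeed, $V_T=\mathcal O(\varepsilon T)$ always holds by (24) below, and $\Psi(T,V,T)\ge\min\{V,\varepsilon T\}$.

Third, the improvement over the general bounds of Section I is strict. For fixed $\gamma$, the remark ending the supplement gives signals with $V_T,m=\mathcal O(1)$ whose averaged data move by at least a constant in every round after $T_0$. On these signals, each earlier bound in the table is at least of order $\sqrt T$, while (15) is bounded.

## V. Conclusion

The dynamic regret of adaptive OGL is $\mathcal O(1+V_T)$, regardless of the horizon, the number of experts and the number of switches. Its minimax dependence on $T$, $V_T$, $m$ and $\gamma$ is (16), up to a start-up term. The lower bound requires a sufficiently large $B_z$, and we do not claim optimal dependence on $d$ or the regularization parameters. Our results are theoretical and, like the theorem of [1], concern the smoothness loss rather than recovery of a ground-truth graph.

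## Supplementary Material

### A. Properties of the Batch Solutions

Let $\mathbf u=\mathbf u^i(\mathbf z)$ and $y_k=\alpha/((\mathbf S\mathbf u)[k]+\delta)$. The barrier makes each $y_k$ finite. The optimality conditions give a scalar $\mu$ such that, for every edge $\{k,l\}$,

$$\mathbf z[kl]+2\beta^i\mathbf u[kl]-y_k-y_l\ge\mu,\quad\text{with equality if }\mathbf u[kl]>0.\tag{19}$$

Multiply by $\mathbf u[kl]$ and sum over the edges. Since $\sum_ky_k(\mathbf S\mathbf u)[k]\le\alpha d$ and $\|\mathbf u\|^2\ge s/(d-1)$,

$$\mu\ge\frac{\mathbf z^\top\mathbf u}{s}+\frac{2\beta^i}{d-1}-2\alpha.\tag{20}$$

Parts (c) and (d) of the next lemma use standard monotonicity arguments for quadratic regularization.

**Lemma 2.** *Let $\mathbf z,\tilde{\mathbf z}\in\mathcal Z$, $\mathbf u^i=\mathbf u^i(\mathbf z)$ and $\tilde{\mathbf u}^i=\mathbf u^i(\tilde{\mathbf z})$.*

*(a) $0\le\ell^i(\mathbf z)\le B_z\|\mathbf c\|\le B_z$.*

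*(b) $\mathbf S\mathbf u^i+\delta\mathbf 1\ge\sigma\mathbf 1$.*

*(c) $(\tilde{\mathbf z}-\mathbf z)^\top(\tilde{\mathbf u}^i-\mathbf u^i)\le0$ and $\|\tilde{\mathbf u}^i-\mathbf u^i\|\le\|\tilde{\mathbf z}-\mathbf z\|/(2\beta^1)$.*

*(d) If $i<j$, then $\langle\mathbf u^i,\mathbf u^j\rangle\ge\|\mathbf u^j\|^2$ and $\|\mathbf u^i-\mathbf u^j\|\le s\ln(\beta^j/\beta^i)$.*

*Proof.* (a) Compare the objective values of $\mathbf u^i$ and $\mathbf c$. Since $r^i(\mathbf c)\le r^i(\mathbf u^i)$, we get $\mathbf z^\top\mathbf u^i\le\mathbf z^\top\mathbf c$.

(b) The average degree is 1, so a node $k$ of minimum degree has an incident edge of weight at most $1/(d-1)$. On that edge, (19) and (20) give $y_k\le B_z+2\alpha$. The bound $\mathbf S\mathbf u^i+\delta\mathbf 1\ge\delta\mathbf 1$ is immediate.

(c) Add the variational inequalities of the two solutions. Strong convexity of $r^i$ gives

$$(\tilde{\mathbf z}-\mathbf z)^\top(\tilde{\mathbf u}^i-\mathbf u^i)\le-2\beta^i\|\tilde{\mathbf u}^i-\mathbf u^i\|^2,$$

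which implies both claims.

(d) Add the variational inequalities of $\mathbf u^i$ and $\mathbf u^j$. The data cancel and the barrier is convex, so $\langle\beta^i\mathbf u^i-\beta^j\mathbf u^j,\mathbf u^i-\mathbf u^j\rangle\le0$. Two rearrangements of this inequality are

$$\beta^i\|\mathbf u^i-\mathbf u^j\|^2\le(\beta^j-\beta^i)\langle\mathbf u^j,\mathbf u^i-\mathbf u^j\rangle,$$

$$\beta^j\|\mathbf u^i-\mathbf u^j\|^2\le(\beta^j-\beta^i)\langle\mathbf u^i,\mathbf u^i-\mathbf u^j\rangle.$$

The first proves the first claim. The second gives $\|\mathbf u^i-\mathbf u^j\|\le s(1-\beta^i/\beta^j)\le s\ln(\beta^j/\beta^i)$. □

### B. Proof of Lemma 1

Assume $i\ne j$ and use the notation of Lemma 2. Let $v$ be the maximum in (14), and let $X$ be the expression inside the absolute value. By symmetry in $i,j$, it suffices to show $X\le\Lambda v$.

*Case 1: $\langle\mathbf u^i,\tilde{\mathbf u}^j\rangle=0$.* If $i<j$, Lemma 2(d) gives

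$$\|\tilde{\mathbf u}^j\|^2\le\langle\tilde{\mathbf u}^i-\mathbf u^i,\tilde{\mathbf u}^j\rangle\le v\|\tilde{\mathbf u}^j\|.$$

If $i>j$, it gives

$$\|\mathbf u^i\|^2\le\langle\mathbf u^i,\mathbf u^j-\tilde{\mathbf u}^j\rangle\le v\|\mathbf u^i\|.$$

Either way $v\ge\|\mathbf c\|$. Lemma 2(a) then yields $X\le2B_z\|\mathbf c\|\le2B_zv\le\Lambda v$.

*Case 2: some edge has positive weight in both $\mathbf u^i$ and $\tilde{\mathbf u}^j$.* Let $\mathbf q\in\mathcal U$ put all its weight on that edge. For $n\in\{i,j\}$, define $F^n(\mathbf w)=\nabla r^n(\mathbf w)^\top(\mathbf q-\mathbf w)$. By (19),

$$\ell^n(\mathbf z)\le\mathbf z^\top\mathbf q+F^n(\mathbf u^n),\qquad \ell^n(\tilde{\mathbf z})\le\tilde{\mathbf z}^\top\mathbf q+F^n(\tilde{\mathbf u}^n).$$

The first inequality is an equality for $n=i$, and the second is an equality for $n=j$. On subtracting, the data terms cancel:

$$X\le\big(F^i(\tilde{\mathbf u}^i)-F^i(\mathbf u^i)\big)-\big(F^j(\tilde{\mathbf u}^j)-F^j(\mathbf u^j)\big).$$

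By Lemma 2(b), all four solutions lie in the convex set $\{\mathbf w\in\mathcal U:\mathbf S\mathbf w+\delta\mathbf 1\ge\sigma\mathbf 1\}$. On this set,

$$\nabla F^n(\mathbf w)=2\beta^n(\mathbf q-2\mathbf w)+\alpha\mathbf S^\top\frac{\mathbf S\mathbf q+\delta\mathbf 1}{(\mathbf S\mathbf w+\delta\mathbf 1)^2}.$$

We have $\|\mathbf q-2\mathbf w\|\le3s$, $\|\mathbf S\|\le\sqrt{2d}$, $\|\mathbf S\mathbf q\|=d/\sqrt2$ and $\delta\le\sigma$. Therefore

$$\|\nabla F^n(\mathbf w)\|\le3d\beta^N+\alpha d^{3/2}/\sigma^2+2\alpha d/\sigma\le\Lambda/2,$$

and $X\le\Lambda v$ follows. □

### C. Proof of Theorem 1

For $t\ge0$, define the tracking error and the gaps

$$e_t=\max_i\|\mathbf w_{t+1}^i-\mathbf u_t^i\|,\qquad g_t^i=\ell_t^i-\min_j\ell_t^j.$$

Both vanish at $t=0$. Since $g_t^i=\max_j(\ell_t^i-\ell_t^j)$, Lemma 1 gives

$$g_{t+1}^i\le g_t^i+\Lambda v_t.\tag{21}$$

The next lemma adapts the contraction argument of [4], [10].

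**Lemma 3.** *Let $\rho=L/(L+2\beta^1)$ and $\chi=\rho^K/(1-\rho^K)$. For $t\ge1$,*

$$\sum_{n=0}^Te_n\le\chi P_T,\qquad e_t\le\chi\max_{n<t}v_n,\qquad e_t\le\chi\max_i\|\mathbf w_{t+1}^i-\mathbf w_t^i\|.\tag{22}$$

*Proof.* The function $x\mapsto-\alpha/\max\{x+\delta,\sigma\}$ is nondecreasing and $\alpha/\sigma^2$-Lipschitz. So the clipped term in (5), with its minus sign, is the $L$-Lipschitz gradient of a convex function $\phi$ on $\mathbb R^p$. Such a gradient is $1/L$-cocoercive [20, Thm. 2.1.5], which makes $\mathbf w\mapsto\mathbf w-\nabla\phi(\mathbf w)/L$ nonexpansive.

The argument of the projection in (5) equals $\eta^iL(\mathbf w-\nabla\phi(\mathbf w)/L)-\eta^i\bar{\mathbf z}_t$. Hence (5) is a $\rho$-contraction. By Lemma 2(b), the clipped and true gradients agree at $\mathbf u_t^i$, so this point is fixed by (5). Thus

$$\|\mathbf w_{t+1}^i-\mathbf u_t^i\|\le\rho^K\|\mathbf w_t^i-\mathbf u_t^i\|.$$

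This gives $e_t\le\rho^K(e_{t-1}+v_{t-1})$, and so $e_t\le\sum_{n<t}\rho^{K(t-n)}v_n$. The first two claims follow. For the third, use $\|\mathbf w_t^i-\mathbf u_t^i\|\le\|\mathbf w_t^i-\mathbf w_{t+1}^i\|+\|\mathbf w_{t+1}^i-\mathbf u_t^i\|$ and rearrange. □

Under the basic rule, $\chi=L/(2\beta^1)$. Since $|h_t(\mathbf w_{t+1}^i)-\ell_t^i|\le B_ze_t$ for all $i$, the choice (6) gives $g_t^{i_t}\le2B_ze_t$. For $0\le t<T$, (21) now yields

$$\begin{aligned}\big|h_{t+1}(\mathbf w_{t+1})-h_{t+1}(\mathbf w_{t+1}^*)\big|&\le B_z\|\mathbf w_{t+1}^{i_t}-\mathbf u_{t+1}^{i_t}\|+g_{t+1}^{i_t}\\&\le(\Lambda+B_z)v_t+3B_ze_t.\end{aligned}$$

Summing and applying (22) proves (15). □

### D. Proof of Theorem 2

The choice of $K$ gives $\rho^K\le\varepsilon/2$, so $\chi\le\varepsilon\le1$ and $e_t\le\hat e_t$.

*Step 1: the candidate set.* Recall that $|h_t(\mathbf w_{t+1}^i)-\ell_t^i|\le B_ze_t$. Therefore every best expert belongs to $\mathcal A_t$, and every member of $\mathcal A_t$ has gap at most $4B_z\hat e_t$. Also, $\hat e_t\le\varepsilon(e_t+v_{t-1}+e_{t-1})$. By (22),

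$$\sum_{t=0}^Tg_t^{i_t}\le12\lambda P_T.\tag{23}$$

*Step 2: one round.* The vectors $\mathbf z_{t+1}$ and $\bar{\mathbf z}_t$ are nonnegative and have norm at most $B_z$. Hence $\bar{\mathbf z}_{t+1}-\bar{\mathbf z}_t=\varepsilon(\mathbf z_{t+1}-\bar{\mathbf z}_t)$ has $\ell_\infty$ norm at most $\lambda$ and Euclidean norm at most $\sqrt2\lambda$. Lemmas 2(c) and 3 give

$$v_t\le\frac{\lambda}{\sqrt2\beta^1},\qquad e_t\le\frac{\lambda}{\sqrt2\beta^1}.\tag{24}$$

Since $\sqrt p\le d/\sqrt2$, every expert $j$ satisfies

$$\|\mathbf u_{t+1}^j-\mathbf w_{t+1}^j\|_1\le\sqrt p\,(e_t+v_t)\le\tau.$$

So $(j,\mathbf u_{t+1}^j)$ is feasible in (10). Together with the constraint in (10), this inequality also proves the last assertion of the theorem.

Let $(i,\mathbf w_{t+1})$ solve (10). For $t=0$, the initialization $\mathbf w_1=\mathbf c$ is such a solution. Put $\mathbf u=\mathbf u_{t+1}^j$. Optimality gives

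$$h_t(\mathbf w_{t+1})-h_t(\mathbf u)\le\lambda\big(D_t(j,\mathbf u)-D_t(i,\mathbf w_{t+1})\big).$$

Hölder's inequality and the triangle inequality give

$$(\bar{\mathbf z}_{t+1}-\bar{\mathbf z}_t)^\top(\mathbf w_{t+1}-\mathbf u)\le\lambda\big(D_t(j,\mathbf u)+D_t(i,\mathbf w_{t+1})\big).$$

Their sum is $h_{t+1}(\mathbf w_{t+1})-\ell_{t+1}^j\le2\lambda D_t(j,\mathbf u)$. Thus, for every $j$,

$$h_{t+1}(\mathbf w_{t+1})-h_{t+1}(\mathbf w_{t+1}^*)\le g_{t+1}^j+\sqrt2d\lambda\big(e_t+v_t+\|\mathbf w_{t+1}^j-\mathbf w_{t+1}^{i_t}\|\big).\tag{25}$$

*Step 3: a bound without $m$.* Take $j=i_t$ in (25), sum over $0\le t<T$, and use (21)–(23). This gives

$$Reg_d(T)\le(2\sqrt2d+12)\lambda P_T+\Lambda P_T.\tag{26}$$

*Step 4: a bound with $m$.* Place the experts on a directed cycle. Give the arc $i\to i+1$ length $\ln(\beta^{i+1}/\beta^i)$ and the arc $N\to1$ length $H$. The total length is $2H$.

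Split the rounds into $m+1$ intervals, each with a fixed best expert. By Step 1, that expert belongs to $\mathcal A_t$ throughout its interval, so the pointer cannot pass it. The pointer therefore travels at most $2H$ per interval, and

$$\sum_{t=0}^{T-1}\big|\ln(\beta^{i_{t+1}}/\beta^{i_t})\big|\le2H(m+1).$$

Now take $j=i_{t+1}$ in (25). By Lemma 2(d),

$$\|\mathbf w_{t+1}^{i_{t+1}}-\mathbf w_{t+1}^{i_t}\|\le2e_t+s\big|\ln(\beta^{i_{t+1}}/\beta^{i_t})\big|.$$

Summing and using (22) and (23), we obtain

$$Reg_d(T)\le(4\sqrt2d+12)\lambda P_T+\sqrt2d^2H\lambda(m+1).\tag{27}$$

Inequalities (26) and (27) prove the first line of (17). The second line follows because (24) gives $P_T\le\min\{V_T+\lambda/\beta^1,\ \lambda T/\beta^1\}$. □

### E. Proof of Theorem 3

We use random signs, as is usual for regret lower bounds (see, e.g., [16]). Here the losses must also arise from actual signals through (3), and the comparators must solve (2).

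*Step 1: the signals.* Let $b=B_z/(2d^3)$, so that $b\ge2(\alpha+d\beta^N)$. Put $\mathbf z^\circ[kl]=b(k-l)^2$, and call the edges $\{k,k+1\}$ *path edges*. We use signals with

$$\mathbf x[k+1]-\mathbf x[k]=\sqrt{\zeta_k},\qquad \zeta_k\in[0,2b].$$

Their data vectors equal $\zeta_k$ on the path and are entrywise at most $2\mathbf z^\circ$. Since $\|2\mathbf z^\circ\|\le B_z$, **A1** holds.

For $t\le T_0$, let $\theta_t=\min\{1,\varepsilon t\}$ and set every $\zeta_k$ to $b(\theta_{t-1}+(\theta_t-\theta_{t-1})/\varepsilon)\in[0,2b]$. Then $\bar{\mathbf z}_t=\theta_t\mathbf z^\circ$, and in particular $\bar{\mathbf z}_{T_0}=\mathbf z^\circ$. By Lemma 2(c), these rounds contribute at most $\|\mathbf z^\circ\|/(2\beta^1)\le V/2$ to $V_T$.

The conditions (19) involve only rational functions. By the Tarski–Seidenberg theorem, which states that projections of semialgebraic sets are semialgebraic [21], each set

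$$\{\theta\in[0,1]:\ \ell^i(\theta\mathbf z^\circ)\le\ell^j(\theta\mathbf z^\circ)\}$$

is a finite union of points and intervals. So the best expert of smallest index switches at most $m_1$ times in these rounds, with $m_1$ independent of $\gamma$. Set $m_0=2m_1+2$.

For $t>T_0$, let $\boldsymbol\xi_t$ be supported on the path with $\|\boldsymbol\xi_t\|_\infty\le\nu_0:=\varepsilon b/8$, and let $\boldsymbol\xi_{T_0}=\mathbf 0$. Choose

$$\zeta_k=b+\varepsilon^{-1}(\boldsymbol\xi_t-\gamma\boldsymbol\xi_{t-1})[k,k+1]\in[3b/4,5b/4].$$

By induction, $\bar{\mathbf z}_t$ equals $b\mathbf 1+\boldsymbol\xi_t$ on the path and is at least $3b$ elsewhere.

*Step 2: the solutions are supported on the path.* Suppose $\mathbf z$ has entries in $[7b/8,9b/8]$ on the path and at least $3b$ elsewhere. Then (20) gives $\mu\ge7b/8-2\alpha$. Applying (19) to a path edge at node $k$ gives $y_k\le9b/8+d\beta^N-\mu$. So any edge of positive weight satisfies

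$$\mathbf z[kl]\le\mu+y_k+y_l\le11b/8+2d\beta^N+2\alpha<3b,$$

and must be a path edge.

For path-supported $\boldsymbol\xi$ with $\|\boldsymbol\xi\|_\infty\le b/8$, write $\mathbf a^i(\boldsymbol\xi)=\mathbf u^i(\mathbf z^\circ+\boldsymbol\xi)$. This is the unique minimizer of $\boldsymbol\xi^\top\mathbf w+r^i(\mathbf w)$ over the path-supported graphs in $\mathcal U$. For $t\ge T_0$ and $\mathbf w\in\mathcal U$, we conclude that

$$\mathbf u_t^i=\mathbf a^i(\boldsymbol\xi_t),\qquad \ell_t^i=bs+\boldsymbol\xi_t^\top\mathbf a^i(\boldsymbol\xi_t),\qquad h_t(\mathbf w)\ge bs+\boldsymbol\xi_t^\top\mathbf w.\tag{28}$$

*Step 3: two facts at $\boldsymbol\xi=\mathbf 0$.* First, $\mathbf a^1(\mathbf 0)$ has positive weight on $\{1,2\}$. Otherwise, let $\{k,k+1\}$ with $k\ge2$ be its first edge of positive weight. Node $k-1$ is then isolated, which is impossible if $\delta=0$. If $\delta>0$, then $y_{k-1}\ge y_{k+1}$. The left side of (19) is then strictly smaller on $\{k-1,k\}$ than on $\{k,k+1\}$, a contradiction.

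Second, $\Delta:=\|\mathbf a^1(\mathbf 0)-\mathbf a^N(\mathbf 0)\|>0$. Suppose the two solutions coincide. Subtracting their equalities in (19) shows that all positive weights have a common value $\omega$. The endpoints of a zero-weight path edge have degrees at most $\omega$, whereas those of a positive-weight edge have degrees at least $\omega$. A zero-weight path edge would therefore violate (19), so every path edge has weight $\omega$. The equalities on $\{1,2\}$ and $\{2,3\}$ now give $y_1=y_3$. But nodes 1 and 3 have degrees $\omega$ and $2\omega$, since $d\ge4$. This is a contradiction.

*Step 4: random perturbations.* Fix a path-supported unit vector $\mathbf q$, an amplitude $0<\nu\le\nu_0$, and an integer $1\le n\le T/2$ with $n\nu\le\beta^1V/2$. In the last $n$ rounds, take $\boldsymbol\xi_t=\pm\nu\mathbf q$ with independent fair signs. In the other rounds after $T_0$, take $\boldsymbol\xi_t=\mathbf 0$. In those rounds, (28) shows that all experts tie and that the regret is nonnegative.

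By Lemma 2(c), every realization has $V_T\le V/2+n\nu/\beta^1\le V$. Since $\mathbf w_t$ is independent of the sign in round $t$, (28) gives $\mathbb E\,h_t(\mathbf w_t)\ge bs$. The expected regret after $T_0$ is thus at least $n\Gamma$, where

$$\Gamma=\frac\nu2\Big(\max_i\mathbf q^\top\mathbf a^i(-\nu\mathbf q)-\min_i\mathbf q^\top\mathbf a^i(\nu\mathbf q)\Big).$$

*Step 5: the term $\min\{V,\varepsilon M\}$.* Take

$$\mathbf q=\frac{\mathbf a^1(\mathbf 0)-\mathbf a^N(\mathbf 0)}{\Delta},\qquad n=\lfloor M/2\rfloor,\qquad \nu=\min\Big\{\nu_0,\frac{\beta^1V}{2n}\Big\}.$$

Then $m\le m_1+n\le M$. Lemma 2(c) gives $\mathbf q^\top\mathbf a^1(-\nu\mathbf q)\ge\mathbf q^\top\mathbf a^1(\mathbf 0)$ and $\mathbf q^\top\mathbf a^N(\nu\mathbf q)\le\mathbf q^\top\mathbf a^N(\mathbf 0)$. Hence $\Gamma\ge\nu\Delta/2$. Since $n\ge M/4$,

$$n\Gamma\ge\frac\Delta2\min\Big\{\frac{b\,\varepsilon M}{32},\ \frac{\beta^1V}2\Big\}.\tag{29}$$

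*Step 6: the term $\min\{\varepsilon V,\varepsilon^2T\}$.* Let $\mathbf q$ equal $1/\sqrt2$ on the first path edge, $-1/\sqrt2$ on the last, and zero elsewhere. Take

$$\nu=\nu_0,\qquad n=\Big\lfloor\min\Big\{\frac T2,\frac{\beta^1V}{2\nu_0}\Big\}\Big\rfloor\ge1.$$

The reflection $k\mapsto d+1-k$ preserves $\mathbf z^\circ$ and every $r^i$, and it maps $\mathbf q$ to $-\mathbf q$. So each expert has the same loss under both signs. Consequently, $m\le m_1+1\le M$ and $\Gamma\ge-\nu\mathbf q^\top\mathbf a^1(\nu\mathbf q)$.

The graph $\mathbf a=\mathbf a^1(\mathbf 0)$ is invariant under the reflection, so $\mathbf q^\top\mathbf a=0$. By Step 3, both of its end edges have positive weight. Hence $\mathbf a-\theta\mathbf q\in\mathcal U$ for small $|\theta|$, and $\theta\mapsto r^1(\mathbf a-\theta\mathbf q)$ is smooth and even near 0. There are therefore constants $\bar\theta,C_1>0$, independent of $\gamma$, such that

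$$\mathbf a-\theta\mathbf q\in\mathcal U\quad\text{and}\quad r^1(\mathbf a-\theta\mathbf q)-r^1(\mathbf a)\le C_1\theta^2\qquad\text{for }|\theta|\le\bar\theta.$$

Compare the objective values of $\mathbf a^1(\nu\mathbf q)$ and $\mathbf a-\theta\mathbf q$. Since $\mathbf a$ minimizes $r^1$ among path-supported graphs,

$$\nu\mathbf q^\top\mathbf a^1(\nu\mathbf q)\le-\nu\theta+C_1\theta^2.$$

Choose $\theta=C_2\nu$ with $C_2=\min\{1/(2C_1),8\bar\theta/b\}$. Then $\Gamma\ge C_2\nu_0^2/2$, and

$$n\Gamma\ge\frac{C_2}8\min\Big\{\frac{b^2\varepsilon^2T}{64},\ \frac{b\beta^1\varepsilon V}8\Big\}.\tag{30}$$

For a suitable $C_0$ independent of $\gamma,T,V,M$, the larger of the bounds (29) and (30) is at least $C_0\Psi(T,V,M)$. Every realization of the corresponding construction meets the constraints, so some realization satisfies (18). Finally, Lemma 2(a) shows that each of the first $T_0$ rounds contributes at least $-B_z$ to the regret. □

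*Remark.* Take $\boldsymbol\xi_t=(-1)^t\nu_0$ on every path edge for $t>T_0$. Then $\boldsymbol\xi_t^\top\mathbf w$ is the same for all path-supported graphs. By (28), the batch solutions stay fixed and all experts tie. Thus $V_T\le B_z/\beta^1$ and $m\le m_1$, while $\|\bar{\mathbf z}_{t+1}-\bar{\mathbf z}_t\|\ge2\nu_0$ for every $t>T_0$. This is the example used in Section IV.
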